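# How Soon Are Real Time Anomaly Labels Final?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential penalised cost method re-optimises its segmentation whenever an observation arrives, so any label it reports may later be withdrawn. We bound the lag after which the labels are certified to equal those of the offline analysis, whatever data follow. We treat the change in mean cost with a known baseline, and data consisting of an arbitrary signal plus independent white Gaussian noise of variance $\sigma^2$. With a maximum segment length $m$, the lag has an exponential tail on the scale $m^{10}(1+\beta/\sigma^2)^2$, where $\beta$ measures the penalties. For fixed $m$, the quadratic dependence on the penalty is optimal. Without a maximum length, a case that includes optimal partitioning, the mean spacing of the provisional anomalies takes the place of $m$. Examples show that no bound uniform over signals holds without noise, or in general for the mean and variance cost.

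## 1 Introduction

Penalised cost minimisation is a standard way to segment a time series (Jackson et al., 2005; Killick et al., 2012). The CAPA method of Fisch et al. (2018) uses it to separate typical observations, point anomalies and collective anomalies. Fisch et al. (2020) introduced a real time version, SCAPA, which runs the same dynamic programme on a stream with a maximum segment length $m$.

The theory of Fisch et al. (2020) concerns the first alarm. The categorisation that follows it is provisional, and their Figure 3 shows several point anomalies being relabelled as one collective anomaly. The maximum length does not limit such revisions, because a new observation can displace one boundary, which displaces the one before it, and so on. A user therefore needs to know when a label can be relied upon, and how much of the past must be stored to recover the offline answer.

The closest earlier work concerns the merging of survivor paths in the Viterbi algorithm (Forney, 1973). Caliebe and Rösler (2002) and Lember and Koloydenko (2010) prove merging for data from a hidden Markov model, by waiting for a block of observations that forces all paths together. In our problem the obvious such block is a very large jump. For a constant signal, the wait for one is exponential in the penalty, as is the wait for a false alarm. Šrámek et al. (2007) obtain sharp bounds for a symmetric two-state model, where the problem reduces to a random walk. Whiteley et al. (2018) treat continuous state spaces under a convexity condition that penalised segmentation lacks. Within the changepoint literature, pruning reduces the work per observation (Killick et al., 2012; Maidstone et al., 2017), and Tickle et al. (2020) prove consistency of segmentations computed in chunks. None of these results bounds the depth of revisions for a general signal.

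The main contribution of this paper is such a bound. We use the change in mean cost with a known baseline, as in the theory of Fisch et al. (2020). The only assumption on the data is that they contain an independent white Gaussian component. In particular, we place no condition on the number, size, shape or spacing of the anomalies. For finite $m$, labels become final after a lag that is polynomial in $m$ and quadratic in the penalty. For $m=\infty$, fixed noise level and minimum length, and penalties of order $\log n$, with high probability at most $n^{9/10+o(1)}$ anomalies are provisional at any time up to $n$. Without noise this number can be of order $n$. To our knowledge these are the first bounds of this kind that hold uniformly over signals.

Section 2 recalls the cost, and Section 3 gives a rule for declaring labels final. Section 4 states the bounds, their consequences and their limits. Pseudocode and proofs are in the supplementary material.

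## 2 Background

Let $x_1,x_2,\dots$ be standardised by known constants, so that the typical mean is zero. Write
$$S_t=x_1+\dots+x_t,\qquad q(a,b)=\frac{(S_b-S_a)^2}{b-a},\qquad q(a,a)=0 .$$
Fix lengths $2\le l\le m\le\infty$ and penalties $\beta_O,\beta_C\ge0$. The penalty $\beta_C$ may depend on the segment length. A *segmentation* of $x_{1:t}$ divides $(0,t]$ into consecutive pieces $(a,b]$ of three types.

| Type | Length | Fitted value | Saving |
|---|---|---|---|
| Typical | $1$ | $0$ | $0$ |
| Point anomaly | $1$ | $x_b$ | $q(a,b)-\beta_O$ |
| Collective anomaly | $l$ to $m$ | $\bar x_{(a+1):b}$ | $q(a,b)-\beta_C$ |

The end points of the pieces are *boundaries*, and we say that $(a,b]$ *starts* at $a$. The *label* of an observation is the piece containing it, together with its type.

The penalised cost is the residual sum of squares plus the penalties. It equals $\sum x_j^2$ minus the total saving, so minimising it is the same as maximising the saving. The optimal saving satisfies $V(0)=0$ and
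$$V(t)=\max\Big[V(t-1),\ V(t-1)+x_t^2-\beta_O,\ \max_{a\ge0,\ l\le t-a\le m}\{V(a)+q(a,t)-\beta_C\}\Big].\tag{2.1}$$

Let $\Pi_t$ be the optimal segmentation given by (2.1), with a fixed rule for ties. It is both the output of SCAPA at time $t$ and the offline CAPA answer for $x_{1:t}$ with the same $l$ and $m$. If $a$ is a boundary of $\Pi_t$, then $\Pi_t$ extends $\Pi_a$, so these segmentations form a tree. Different segmentations have different quadratic forms as their savings. Ties therefore have probability zero when the data have a density.

Propositions 1 to 5 also hold, with the same proofs, if the typical type is disallowed. With $l=2$, $m=\infty$ and $\beta_O=\beta_C$, that variant is optimal partitioning for changes in mean, the problem solved by PELT.

We summarise the penalties by
$$\beta=\max\{\sup\beta_C,\ (l-1)\beta_O\},$$
which is assumed finite.

## 3 Sequential CAPA With Final Labels

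### 3.1 Labels Need Not Settle

Take $l=2$, any $m\ge2$ and $\beta_O=\beta_C=1$. For the data $x_t=10+t$, the typical type is never used. An anomaly of length $k$ costs
$$\frac{k^3-k}{12}+1=\frac{3k}{4}+e(k),$$
where $e(1)=1/4$, $e(2)=0$ and $e(k)\ge3/4$ for $k\ge3$.

Now lower $x_1$ to $10.95$. This adds about $0.05$ to the cost of the piece $(0,2]$ and reduces no anomaly's cost. For even $t$, the unique optimum consists of pairs. For odd $t$, it consists of the point anomaly $x_1$ followed by pairs.

Thus $x_1$ alternates for ever between being a point anomaly and belonging to a collective anomaly. Every new observation moves every boundary except $0$, even when $m=2$.

### 3.2 Committing To Labels

Call $a\ge0$ *live* at time $t$ if $t-m<a\le t$ and
$$V(a)+q(a,t)\ge V(t)-\beta.\tag{3.1}$$
Set $\tau_0=0$. Let $\tau_t$ be the larger of $\tau_{t-1}$ and the latest boundary shared by all $\Pi_a$ with $a$ live at time $t$. This rule combines the merging of survivor paths with an inequality of PELT type, and it uses no model for the data.

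**Proposition 1.** *Suppose that $\Pi_a$ is the unique optimum for each $a\le t$. For every $n\ge t$ and all values of $x_{t+1},\dots,x_n$, every optimal segmentation of $x_{1:n}$ extends $\Pi_{\tau_t}$.*

**Proof:** See Section 5.2.1.

The labels of $x_{1:\tau_t}$ can therefore be issued as final and removed from memory. We call
$$D_t=t-\tau_t$$
the *lag*. For finite $m$, the procedure stores $O(m+D_t)$ numbers.

## 4 Theory

We assume that
$$x_t=\theta_t+\sigma\varepsilon_t,\qquad \varepsilon_t\overset{i.i.d.}{\sim}N(0,1),\quad\sigma>0,\tag{4.1}$$
where the signal $(\theta_t)$ is any deterministic sequence, or any random sequence independent of $(\varepsilon_t)$. This allows trends, seasonality and additive outliers of any size. It also covers stationary Gaussian errors whose spectral density is bounded away from zero, such as AR(1) errors, since these contain an independent white component.

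Put $\Lambda=1+\beta/\sigma^2$. The letters $c$ and $C$ denote positive absolute constants.

### 4.1 Bounds On The Lag

Let $N_t(u)$ be the number of anomalies of $\Pi_t$ contained in $(t-u,t]$. Then $K_t=N_t(D_t)$ is the number that are still provisional. Our main result says that a long stretch cannot both contain many anomalies and remain provisional.

**Proposition 2.** *Assume (4.1), and let $2\le l\le m\le\infty$. For all integers $1\le u\le t$ and all $p\in(0,1]$,*
$$\mathbb P\big(D_t\ge u,\ N_t(u)\ge pu\big)\le2\exp\Big(-\frac{c\,p^{10}u}{\Lambda^2}\Big).$$
*Consequently, with probability at least $1-\alpha$,*
$$K_t^{10}\le C\Lambda^2D_t^{9}\log(2n/\alpha)\qquad\text{for all }t\le n.\tag{4.2}$$

**Proof:** See Section 5.2.2.

When $K_t>0$, inequality (4.2) bounds the lag by $C\Lambda^2\log(2n/\alpha)$ times the tenth power of the mean spacing $D_t/K_t$. Since $D_t\le n$, it also gives the bound $n^{9/10+o(1)}$ quoted in Section 1. With a maximum segment length, no reference to the fitted anomalies is needed.

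**Proposition 3.** *Assume (4.1), and let $2\le l\le m<\infty$. For all integers $t,u\ge1$,*
$$\mathbb P(D_t\ge u)\le2m\exp\Big(-\frac{c\,u}{m^{10}\Lambda^2}\Big).$$
*Hence $\mathbb E D_t\le Cm^{10}\Lambda^2\log m$. Moreover, with probability at least $1-\alpha$,*
$$\max_{t\le n}D_t\le Cm^{10}\Lambda^2\log(2mn/\alpha).$$

**Proof:** See Section 5.2.3.

For unit noise variance and penalties equal to $\lambda$, Fisch et al. (2020) show that the logarithm of the average run length is asymptotic to $\lambda/2$. They recommend $m$ of order at least $\lambda/\mu^2$ for changes of size $\mu$. With $m$ of that order, and $l$ and $\mu$ fixed, the expected lag is polylogarithmic in the average run length for every signal.

The proof rests on two facts. First, the saving of a segmentation depends on the partial sums only at its own boundaries. Second, by convexity, an optimal segmentation with many anomalies tends to gain when the noise at its boundaries is magnified. We magnify the noise very slightly on one branch of the tree, until that branch eliminates all the others. The branch can be recognised from the past, so this changes the distribution of the data by a bounded amount.

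That noise breaks the tie between competing states is the idea of Imry and Ma (1975) and Aizenman and Wehr (1990). Giving one competitor a small advantage appears in Häggström and Pemantle (2000), and Dembin et al. (2024) use small perturbations to prove coalescence of geodesics. Those arguments have weights that can be moved in a known favourable direction. Here the favourable direction for $S_t$ depends on future data, which is why we magnify the noise instead of shifting it. Model (4.1) follows the smoothed analysis of Spielman and Teng (2004).

### 4.2 The Dependence On The Penalty Is Optimal

**Proposition 4.** *Let $2\le l\le m<\infty$, $\sigma=1$ and $\beta_O=\beta_C=\lambda$. Let $N$ be an integer with $1\le N\le\lambda^2/(1000m^4)$. There is a constant signal for which, with probability at least $2/5$, the segmentations $\Pi_{Nm}$ and $\Pi_{Nm+1}$ give different labels to one of the first $Nm/2+1$ observations. On this event $D_{Nm}\ge Nm/2$.*

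**Proof:** See Section 5.2.4.

The two offline answers themselves disagree, so this lower bound applies to any rule for committing to labels. For these penalties and fixed $l$ and $m$, Propositions 3 and 4 give
$$\sup_{\theta}\sup_t\mathbb E D_t\asymp\lambda^2\qquad\text{as }\lambda\to\infty .$$
We do not claim that the exponent $10$ is optimal.

### 4.3 The Offline Segmentation Is Local

The cost is unchanged by reversing time, so the results also limit the influence of the distant past.

**Proposition 5.** *Assume (4.1), and let $m<\infty$. Fix integers $0\le a<b\le n$ and $u\ge1$. Each of the following holds with probability at least $1-4m\exp\{-cu/(m^{10}\Lambda^2)\}$.*

*(i) The optimal segmentations of $x_{1:n}$ and $x_{(a+1):b}$ give the same label to every observation in $(a+u,b-u]$.*

*(ii) No alteration of $x_{(a+1):b}$, even one chosen after seeing all the data, changes a label outside $(a-u,b+u]$.*

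**Proof:** See Section 5.2.5.

By (i), overlapping chunks can be analysed in parallel and, with high probability, reproduce the global optimum exactly. By (ii), corrupting a given stretch of data affects only the labels near it.

### 4.4 Changes In Mean And Variance

SCAPA can also be run with a mean and variance cost. A typical point then costs $x_t^2$, and a point anomaly costs $1+\log x_t^2+\beta_O$. A collective anomaly with length $k$ and sample variance $\hat\sigma^2$ costs $k(1+\log\hat\sigma^2)+\beta_C$. Proposition 3 does not extend to this cost.

**Proposition 6.** *Use the mean and variance cost, with $l=m=2$, $\sigma=1$ and any penalties. For every $N$ there is a signal for which, with probability at least $2/5$, one of the first $N+1$ observations belongs to a collective anomaly at time $2N$ but not at time $2N+1$.*

**Proof:** See Section 5.2.6.

A general result for this cost would therefore have to restrict the signal. Our results also leave out standardisation by running quantile estimates, which makes the effective signal depend on past noise.

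## 5 Supplementary Material

### 5.1 Pseudocode

**Algorithm 1** (SCAPA with final labels). Set $V(0)=0$ and $\tau=0$. For $t=1,2,\dots$:

1. Compute $V(t)$ from (2.1), and store the last piece of $\Pi_t$.
2. Find the live indices from (3.1).
3. Trace their segmentations backwards, stopping each trace when it reaches or passes $\tau$.
4. If they share a boundary greater than $\tau$, let $\tau'$ be the latest one. Issue the labels of $\Pi_{\tau'}$ on $(\tau,\tau']$ as final. Discard the stored pieces that end at or before $\tau'$, and set $\tau\leftarrow\tau'$.

### 5.2 Proofs

Two facts are used throughout. First, by the Cauchy–Schwarz inequality,
$$q(a,b)\le q(a,t)+q(t,b)\qquad(a\le t\le b).$$
Second, any interval $(a,b]$ of length at most $m$ can be *filled* with a total penalty of at most $\beta$ and a saving of at least $q(a,b)-\beta$. Use one collective anomaly if $b-a\ge l$, and point anomalies otherwise. In particular,
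$$V(b)\ge V(a)+q(a,b)-\beta\qquad(0\le b-a\le m).\tag{5.1}$$

#### 5.2.1 Proof of Proposition 1

Take an optimal segmentation of $x_{1:n}$, and let $a$ be its last boundary not exceeding $t$. Its restriction to $(0,a]$ is optimal, and so equals $\Pi_a$.

If $a=t$, then $a$ is live. Otherwise the next piece is a collective anomaly $(a,b]$ with $b>t$. Then $a>t-m$, and (5.1) gives
$$V(t)+q(t,b)-\beta\le V(b)\le V(a)+q(a,b)\le V(a)+q(a,t)+q(t,b).$$
So $a$ is again live. The segmentation therefore contains every boundary shared by the live segmentations at time $t$. The same argument applies at each earlier time. ∎

#### 5.2.2 Proof of Proposition 2

We write $n$ for the time $t$ in the first assertion, and use $t$ as a running index.

**Reduction to independent partial sums.** Multiplying the data by $2/\sigma$ and the penalties by $4/\sigma^2$ changes neither $\Pi_t$ nor $\tau_t$. We may thus assume that $\sigma=2$. After this rescaling, $B=\max(1,\beta)$ satisfies $B\le4\Lambda$.

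Let $\xi_0=0$, and let $\xi_1,\dots,\xi_n$ be independent $N(0,1)$ variables. The covariance matrix of $(\xi_t-\xi_{t-1})_{t\le n}$ is at most $4I$. Hence $(2\varepsilon_t)_{t\le n}$ is distributed as this vector plus an independent Gaussian vector. Conditioning on that vector and on $\theta$, we may assume that
$$S_t=z_t+\xi_t$$
for a deterministic sequence $(z_t)$. Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$.

**Lemma 1.** *The following hold for any data.*

*(i) If a segmentation of $x_{1:t}$ has saving at least $V(t)-B$, then its fitted values satisfy $|x_j-f_j|\le2\sqrt B$.*

*(ii) If $|x_{j+1}-x_j|>3\sqrt B$, then $\tau_{j+1}\ge j$.*

*Proof.* (i) Make $j$ a point anomaly, and fill what remains of its piece on each side. The residual sum of squares falls by at least $(x_j-f_j)^2$, and the penalty rises by at most $3\beta$. So $(x_j-f_j)^2\le B+3\beta\le4B$.

(ii) Let $a<j$ with $j+1-a\le m$. Fill $(a,j-1]$, and make $j$ and $j+1$ point anomalies. This gives
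$$V(j+1)\ge V(a)+q(a,j+1)+\tfrac12(x_{j+1}-x_j)^2-3\beta>V(a)+q(a,j+1)+\beta .$$
Thus $a$ is neither live at time $j+1$ nor the start of the last piece of $\Pi_{j+1}$. Only $j$ and $j+1$ can be live, and both segmentations have the boundary $j$. ∎

The next lemma is a tail version of the principle that model search adds degrees of freedom (Tibshirani, 2015). Its proof is the change of variables for a monotone shift (Üstünel and Zakai, 2000).

**Lemma 2.** *Let $F$ be the maximum of finitely many convex quadratics on $\mathbb R^d$, let $\xi\sim N(0,I)$, and fix $h,y>0$. With probability at least $1-e^{-y}$,*
$$\langle\xi,\nabla F(\xi)\rangle\ge\frac1h\log\det\big(I+h\nabla^2F(\xi)\big)-\frac h2\|\nabla F(\xi)\|^2-\frac yh .$$

*Proof.* The function $F$ is locally quadratic on an open set of full measure. On that set, $\xi\mapsto\xi+h\nabla F(\xi)$ is injective, because $\nabla F$ is monotone. Its image has Gaussian measure at most one, so
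$$\mathbb E\Big[\exp\Big(-h\langle\xi,\nabla F\rangle-\tfrac12h^2\|\nabla F\|^2\Big)\det(I+h\nabla^2F)\Big]\le1 .$$
Now apply Markov's inequality. ∎

**Parameters.** Let $\kappa\ge1$ be a large absolute constant, fixed in the proof of Lemma 4. Until then, the constants $C$ do not depend on $\kappa$. Set
$$\rho=\frac p4,\qquad\delta=\frac{\rho^2}8,\qquad\eta=\frac{\rho^3}{\kappa B},\qquad L_0=\Big\lceil\frac{12B}{\eta\rho^2}\Big\rceil,\qquad L=\Big\lceil\frac{L_0}\rho\Big\rceil .$$
Then $L\le CB/(\eta\rho^3)=C\kappa B^2/\rho^6$.

Let $1\le s<v\le n$ with $L_0\le v-s\le L$. Define $G_{s,v}$ to be the event that:

* for each $t\in(s,v]$, at least $\rho(t-s)$ anomalies of $\Pi_v$ start in $[s,t)$; and
* $|x_{j+1}-x_j|\le3\sqrt B$ for $s\le j<v$.

On this event, an anomaly of $\Pi_v$ starts at $s$, and its length is at most $1/\rho$.

Let $f_j$ be the fitted values of $\Pi_v$. For $1\le j<v$, the derivative of its saving with respect to $S_j$ is
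$$\Delta_j=2(f_j-f_{j+1}).$$
This vanishes unless $j$ is an end point of an anomaly. On $G_{s,v}$, Lemma 1(i) gives $|\Delta_j|\le H:=14\sqrt B$ for $s\le j<v$.

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Outside an event of probability at most $\delta/2$ given $\mathcal F_{s-1}$, the event $G_{s,v}$ implies*
$$\sum_{s<j<t}\xi_j\Delta_j\ge\frac{\rho^2(t-s)}4-\frac{C_1B}{\rho^2}\qquad\text{for all }t\in(s,v].\tag{5.2}$$

*Proof.* For an interval $J\subset(s,v)$, put $Y(J)=\sum_{j\in J}\xi_j\Delta_j$. We apply Lemma 2 to $V(v)$ as a function of $(\xi_j)_{j\in J}$, conditionally on the other coordinates.

Almost surely the optimum is unique, so the gradient is $(\Delta_j)_{j\in J}$ and the Hessian is that of the saving of $\Pi_v$. The eigenvalues of this Hessian lie in $[0,8]$. Each anomaly $(a,b]$ with $b\in J$ contributes at least $2/(b-a)$ to its trace. The determinant term in Lemma 2 is thus always nonnegative, and it is at least half the trace if $h\le1/8$.

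Let $T$ be the power of two in $[B,2B)$, and put $y_i=\log(6/\delta)+2\log i$. We use two families of intervals, keeping only those contained in $(s,v)$.

*Long intervals.* For $i\ge1$, take $J_i=(s,s+iT]$, with $y=y_i$ and $h=\rho/(2H^2)$. Suppose that $G_{s,v}$ holds, and let $k$ anomalies of $\Pi_v$ be contained in $J_i$. Then $k\ge\rho iT-1$, and at most $2k$ of the $\Delta_j$ with $j\in J_i$ are nonzero. Since $1/\ell\ge2\rho-\rho^2\ell$ for every length $\ell$, half the trace is at least
$$2\rho k-\rho^2iT\ge\rho(k-1).$$
Lemma 2 therefore gives
$$Y(J_i)\ge\rho(k-1)-\frac{\rho k}2-\frac{2H^2y_i}\rho\ge\frac{\rho^2iT}2-\frac{CBy_i}\rho .$$

*Short intervals.* For $i\ge1$ and $1\le r\le\log_2T$, divide the block $(s+(i-1)T,s+iT]$ into $2^r$ equal intervals. For each such interval $J$, take $y=y_i+2r$ and $h=\sqrt{2y/(H^2|J|)}$. On $G_{s,v}$, Lemma 2 gives
$$Y(J)\ge-H\sqrt{2^{1-r}T(y_i+2r)} .$$
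The sum of these lower bounds over $r$ is at least $-CBy_i$.

The probability that any of these applications of Lemma 2 fails is at most
$$\sum_{i\ge1}e^{-y_i}\sum_{r\ge0}2^re^{-2r}\le\frac\delta2 .$$

Given $t\in(s,v]$, put $i=\lceil(t-s)/T\rceil$. The integers in $(s,t)$ consist of $J_{i-1}$, which is empty if $i=1$, and at most one short interval of each length from block $i$. Hence
$$\sum_{s<j<t}\xi_j\Delta_j\ge\frac{\rho^2iT}2-\frac{C'By_i}\rho$$
for an absolute constant $C'\ge1$.

Finally, use $\log i\le\gamma i+\log(1/\gamma)$ with $\gamma=\rho^3/(8C')$. The subtracted term is then at most
$$\frac{\rho^2iT}4+\frac{CB\log(1/\rho)}\rho\le\frac{\rho^2iT}4+\frac{C_1B}{\rho^2}.$$
Since $iT\ge t-s$, this proves (5.2). ∎

The following lemma is the main step.

**Lemma 4.** *There is an absolute constant $c_0\in(0,1]$ such that*
$$\mathbb P(\tau_v\ge s\mid\mathcal F_{s-1})\ge c_0\big(\mathbb P(G_{s,v}\mid\mathcal F_{s-1})-\delta\big)_+^2 .$$

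*Proof.* All probabilities are conditional on $\mathcal F_{s-1}$. Define
$$R=\sqrt{2\log(4L/\delta)},\qquad g_t=\min\Big\{B,\ \frac\rho8+\frac{\eta\rho^2(t-s)}4\Big\},$$
$$\omega(\xi)=\operatorname{sign}(\xi)\,\big(\min\{|\xi|,\,2R-|\xi|\}\big)_+ .$$
The function $\omega$ is 1-Lipschitz and equals the identity on $[-R,R]$.

We have $R^2\le C\log(\kappa B/\rho)$ and $g_t\ge\rho/8$. Hence $\eta R^2$ and $\eta R\sqrt B/g_t$ tend to zero as $\kappa\to\infty$, uniformly in $B$, $\rho$ and $t$. Fix $\kappa\ge8C_1$ so large that both are at most $1/100$.

*Step 1: modified data.* Fix a sign $\zeta\in\{-1,1\}$. We construct partial sums $S'_t$ in order of $t$, and mark quantities computed from them with a prime. Set
$$S'_t=S_t\quad(t<s),\qquad S'_s=S_s+\zeta,\qquad S'_v=S_v .$$
Call an index $a$ *red* if $s$ is a boundary of $\Pi'_a$, and *blue* otherwise. Thus $s$ is red, and all earlier indices are blue.

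Let $s<t\le v$, and suppose that $S'_1,\dots,S'_{t-1}$ are known. For a trial value $w$ of $S'_t$, let $U_t(w)$ be the largest candidate in (2.1) whose last piece starts at a red index. Let $W_t(w)$ be the largest whose last piece starts at a blue index. An empty maximum is $-\infty$, and at least one of the two is finite. For $s<t<v$, define
$$\chi_t(w)=\min\Big\{1,\frac{(U_t(w)-W_t(w))_+}{g_t}\Big\},\qquad\Phi_t(w)=w+\eta\,\chi_t(w)\,\omega(w-z_t),$$
and put $S'_t=\Phi_t(S_t)$.

If $U_t$ or $W_t$ is $-\infty$, then $\chi_t$ is constant. Otherwise both are continuous and piecewise quadratic. The derivative of each is twice the last fitted value of a segmentation attaining it. Where $0<U_t-W_t<g_t$, both of these segmentations are within $B$ of optimal, so Lemma 1(i) bounds the derivative of $U_t-W_t$ by $8\sqrt B$. Hence $\chi_t$ is $(8\sqrt B/g_t)$-Lipschitz, and almost everywhere
$$\Big|\frac{d\Phi_t}{dw}-1\Big|\le\eta\Big(1+\frac{8\sqrt B\,|\omega(w-z_t)|}{g_t}\Big)\le\frac1{10}.\tag{5.3}$$

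So $\Phi_t$ is an increasing bijection. It fixes every point of $\{\chi_t=0\}$, and therefore maps $\{\chi_t>0\}$ onto itself. In particular, $\chi_t(S_t)>0$ implies that $t$ is red, and so every blue index has $S'_t=S_t$.

If $a$ is blue, then all the boundaries of $\Pi'_a$ are blue. The saving of $\Pi'_a$ depends only on the partial sums at these boundaries. Consequently
$$S'_a=S_a\quad\text{and}\quad V'(a)\le V(a)\qquad\text{for every blue }a<v.\tag{5.4}$$

*Step 2: the red branch eliminates the others.* Suppose that $G_{s,v}$ and (5.2) hold, that $|\xi_t|\le R$ for $s<t<v$, and that $\zeta\Delta_s\ge0$. We show that $\tau'_v\ge s$.

We first claim that every boundary $t\in(s,v)$ of the original segmentation $\Pi_v$ is red and satisfies $S'_t=S_t+\eta\xi_t$. Let $t\in(s,v]$ be a boundary, and assume the claim for the earlier ones.

Evaluate the saving of $\Pi_t$ using $S'_j$ for $j<t$ and the unmodified value $S_t$. Write $d_j$ for the resulting change at boundary $j$, so that $d_s=\zeta$ and $d_t=0$. Expanding the quadratic gives the saving
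$$V(t)+\zeta\Delta_s+\eta\sum_{s<j<t}\xi_j\Delta_j+\sum_{(a,b]}\frac{(d_b-d_a)^2}{b-a},$$
where the last sum is over the anomalies of $\Pi_t$. The anomaly starting at $s$ has length at most $1/\rho$ and $|d_b|\le\eta R\le1/2$. It therefore contributes at least $\rho/4$.

The boundary preceding $t$ is red, so $U_t(S_t)$ is at least this saving. By (5.2) and $\eta C_1B/\rho^2\le\rho/8$,
$$U_t(S_t)\ge V(t)+\frac\rho8+\frac{\eta\rho^2(t-s)}4.\tag{5.5}$$
On the other hand, (5.4) gives $W_t(S_t)\le V(t)$. If $t<v$, it follows that $\chi_t(S_t)=1$. This proves the claim by induction.

At $t=v$, inequality (5.5) and $v-s\ge L_0$ show that $v$ is red and that $V'(v)\ge V(v)+3B$. For a blue index $a$ with $v-m<a<v$, (5.4) and (5.1) now give
$$V'(a)+q'(a,v)\le V(a)+q(a,v)\le V(v)+B<V'(v)-\beta .$$
So all the indices that are live at time $v$ for the modified data are red. Hence $\tau'_v\ge s$.

*Step 3: the change of measure.* Let $P$ be the law of $(S_s,\dots,S_v)$, and let $Q_\zeta$ be the law of $(S'_s,\dots,S'_v)$.

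Let $s<t<v$. Given $S'_1,\dots,S'_{t-1}$, the map $\Phi_t$ is fixed, and $S_t$ still has the $N(z_t,1)$ density $\varphi_t$. The conditional density of $S'_t$, divided by $\varphi_t$ and evaluated at $\Phi_t(w)$, is
$$r_t(w)=\frac{\varphi_t(w)}{\varphi_t(\Phi_t(w))\,(d\Phi_t/dw)} .$$
The second moment of this likelihood ratio under $\varphi_t$ is $\mathbb E\,r_t(S_t)$. A change of variables also gives $\mathbb E[1/r_t(S_t)]=1$.

With $\xi=w-z_t$, inequality (5.3) yields
$$|\log r_t(w)|\le2\eta\min(\xi^2,R^2)+2\eta\Big(1+\frac{8\sqrt B\,|\omega(\xi)|}{g_t}\Big)\le1 .$$
Since $e^x+e^{-x}-2\le2x^2$ for $|x|\le1$,
$$\mathbb E\,r_t-1=\mathbb E\big[r_t+r_t^{-1}-2\big]\le2\,\mathbb E(\log r_t)^2\le C\eta^2\Big(1+\frac B{g_t^2}\Big).$$
This bound is uniform in the past. Comparison with an integral gives
$$\sum_{s<t<v}g_t^{-2}\le\frac L{B^2}+\frac{32}{\eta\rho^3}.$$
The shift at $s$ contributes a factor $e$ to the second moment. Conditioning successively, we obtain
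$$\int\Big(\frac{dQ_\zeta}{dP}\Big)^2dP\le\exp\Big\{1+C\Big(\eta^2L+\frac{\eta B}{\rho^3}\Big)\Big\}\le C_2\tag{5.6}$$
for an absolute constant $C_2\ge1$.

*Step 4: conclusion.* The probability that $|\xi_t|>R$ for some $t\in(s,v)$ is at most $2Le^{-R^2/2}=\delta/2$. At least one sign satisfies $\zeta\Delta_s\ge0$. Lemma 3 and Step 2 therefore give
$$Q_1(\tau_v\ge s)+Q_{-1}(\tau_v\ge s)\ge P(G_{s,v})-\delta .$$
By (5.6) and the Cauchy–Schwarz inequality, each term on the left is at most $\sqrt{C_2P(\tau_v\ge s)}$. Take $c_0=1/(4C_2)$. ∎

**Combining windows.** Put $k=\lfloor u/L\rfloor$. If $k<1/\rho$, then $u\le C\Lambda^2/p^7$, and the proposition is trivial for small enough $c$. So assume that $k\ge1/\rho$.

Let $t_i=n-u+iL$, and consider the windows $I_i=(t_{i-1},t_i]$ for $1\le i\le k$. Define
$$X_i=L^{-2}\,\#\{(s,v)\in I_i^2:\ v-s\ge L_0\text{ and }G_{s,v}\text{ holds}\},\qquad A_i=\{\tau_{t_i}>t_{i-1}\}.$$
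Both are $\mathcal F_{t_i}$-measurable, and $0\le X_i\le1$.

Put $\mu_i=\mathbb E(X_i\mid\mathcal F_{t_{i-1}})$. At least one of the events $G_{s,v}$ counted by $X_i$ has conditional probability at least $\mu_i$. Lemma 4 and Jensen's inequality thus give
$$\mathbb P(A_i\mid\mathcal F_{t_{i-1}})\ge c_0(\mu_i-\delta)_+^2 .$$
Set $\nu=c_0\delta$. Since $1\le e^{\nu X_i}\le1+2\nu X_i$,
$$\mathbb E\big(e^{\nu X_i}\mathbf 1_{A_i^c}\mid\mathcal F_{t_{i-1}}\big)\le1+2\nu\mu_i-c_0(\mu_i-\delta)_+^2\le1+2\nu\delta+\frac{\nu^2}{c_0}\le e^{3\nu\delta}.\tag{5.7}$$

Now suppose that $D_n\ge u$ and $N_n(u)\ge pu$. Then no $A_i$ occurs. By Lemma 1(ii), $|x_{j+1}-x_j|\le3\sqrt B$ for $n-u<j<n$. We show that $\sum_iX_i$ is large.

Let $E_i$ be the set of points of $I_i$ at which an anomaly of $\Pi_n$ starts. Then
$$\sum_i|E_i|\ge pu-L\ge3\rho kL .$$
Call $s\in E_i$ *good* if $|E_i\cap[s,t)|\ge\rho(t-s)$ for all $s<t\le t_i+1$.

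At most $\rho L$ points of $E_i$ are not good. To see this, take the first such point $s$, remove an interval $[s,t)$ that violates the condition, and repeat from $t$. The removed intervals are disjoint and cover all the points that are not good. In each of them, $E_i$ has density below $\rho$.

If $s<v$ are good points of $E_i$ with $v-s\ge L_0$, then $\Pi_n$ extends $\Pi_v$, and so $G_{s,v}$ holds. Since $L_0\le\rho L$, there are at least $(|E_i|-2\rho L)_+^2/2$ such pairs. By convexity,
$$\sum_iX_i\ge\frac{k\rho^2}2=4\delta k .$$

Iterating (5.7) and applying Markov's inequality, we conclude that
$$\mathbb P\big(D_n\ge u,\ N_n(u)\ge pu\big)\le e^{-4\nu\delta k}\,e^{3\nu\delta k}=e^{-c_0\rho^4k/64}.$$
The first assertion follows because $k\ge u/(2L)\ge c\,u\rho^6/\Lambda^2$.

For (4.2), apply the first assertion to each pair $1\le u\le t\le n$, with
$$p^{10}=\frac{\Lambda^2\log(2n^2/\alpha)}{c\,u}.$$
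If $p>1$, the event in question is empty, since $N_t(u)\le u$. Take a union bound and then put $u=D_t$. The case $D_t=0$ is trivial. ∎

#### 5.2.3 Proof of Proposition 3

We may assume that $6m\le u\le t$, since the bound is otherwise trivial for small enough $c$. Suppose that $D_t\ge u$.

In a tree, the latest common ancestor of a set of vertices is the latest common ancestor of two of them. So there are live indices $a_1,a_2\in(t-m,t]$ such that $\Pi_{a_1}$ and $\Pi_{a_2}$ share no boundary after $t-u$. Every integer in $(t-u,t-m]$ then lies strictly inside a collective anomaly of at least one of these two segmentations.

One of them, say $\Pi_a$, accounts for at least half of these integers. The number of its anomalies contained in $(t-u,a]$ is therefore at least
$$\frac{u-m}{2m}-1\ge\frac u{4m}.$$
Put $u'=u-(t-a)$, so that $u/2\le u'\le u$. Since $\tau_a\le\tau_t$, we have $D_a\ge u'$ and $N_a(u')\ge u'/(4m)$.

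Apply Proposition 2 with $p=1/(4m)$, and sum over the $m$ possible values of $a$. This proves the tail bound. The other assertions follow by summing the tail and by a union bound over $t$. ∎

#### 5.2.4 Proof of Proposition 4

Take a constant signal so large that, with probability at least $0.97$, $x_t^2>\lambda$ for all $t\le Nm$. On this event, $\Pi_{Nm}$ has no typical piece. Among segmentations without typical pieces, the constant signal does not affect the cost. We may therefore compute $q$ from the noise alone.

Call a piece *full* if its length is $m$. Let $M$ be the largest of the following quantities within $(0,Nm]$:

* $|\sum(q(a,b)-1)|$, where the sum is over a run of consecutive full pieces;
* $q(a,b)$, for a single interval of length at most $m$.

Each $q(a,b)$ has the $\chi^2_1$ distribution. Apply Kolmogorov's inequality in each of the $m$ residue classes, and Markov's inequality to $q(a,b)^2$ for the single intervals. This gives
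$$\mathbb P(M\ge y)\le\frac{8Nm+3Nm^2}{y^2}\le\frac{7Nm^2}{y^2}.$$
Hence $M<\lambda/(3m)$ with probability at least $0.937$.

The segmentation into $N$ full pieces has saving at least $N-M-N\lambda$. Any other has $N+j$ pieces for some $j\ge1$. It has at most $jm$ pieces that are not full, at most $jm+1$ runs of full pieces, and at most $N$ full pieces. Its saving is thus at most
$$N+(2jm+1)M-(N+j)\lambda .$$
If $M<\lambda/(3m)$, then $(2jm+2)M\le3jmM<j\lambda$, so the first segmentation is strictly better. Thus all the pieces of $\Pi_{Nm}$ are full with probability at least $0.9$.

The segmentation $\Pi_{Nm+1}$ must contain a piece $(a,b]$ that is not full. Its mirror image starts at $Nm+1-b$, and the two starting points sum to at most $Nm$. The law of $\Pi_{Nm+1}$ is invariant under time reversal. So with probability at least $1/2$, some piece that is not full starts at an index $a\le Nm/2$.

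With probability at least $2/5$ both events occur, and the two segmentations then label $x_{a+1}$ differently. Proposition 1 gives $\tau_{Nm}\le a$. ∎

#### 5.2.5 Proof of Proposition 5

(i) If $D_b<u$, then $\Pi_n$ and $\Pi_b$ agree on $(0,b-u]$. Now consider the reversed stream $x_b,\dots,x_1$, which also satisfies (4.1). If its lag at time $b-a$ is below $u$, then $\Pi_b$ and the optimal segmentation of $x_{(a+1):b}$ agree on $(a+u,b]$.

(ii) If $D_a<u$, Proposition 1 fixes the labels up to $a-u$, whatever values follow $x_a$. Likewise, the labels after $b+u$ are fixed if the reversed stream $x_n,\dots,x_{b+1}$ ends with a lag below $u$.

In each case, apply Proposition 3 to the two lags. ∎

#### 5.2.6 Proof of Proposition 6

Take $\theta_t=A^2+(-1)^tA$, and let $A\to\infty$ with $N$ fixed. A collective anomaly costs $2\log A+O_P(1)$ per observation. A point anomaly costs $4\log A+O_P(1)$, and a typical point costs about $A^4$. With probability tending to one, the optimum at time $2N$ therefore consists of $N$ collective anomalies.

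At time $2N+1$, some observation must lie outside the collective anomalies, since these all have length two. Ties have probability zero, and the law of $x_{1:(2N+1)}$ is invariant under time reversal. So with probability at least $1/2$, such an observation is among the first $N+1$. The result follows for large $A$. ∎
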